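# A Short Proof of the Goh–Sim Guarantees for Deflected Linear Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh and Sim approximate distributionally robust linear programs with fixed recourse by segregating the uncertainties, deflecting an affine decision rule, and bounding the expected cost of the deflections. We give a short, self-contained proof that their approximation is safe, non-anticipative and no worse than the linear rules it extends, provided that the support is among the information used in the cost bound. We also prove their unified bound from support, covariance and directional deviations. The key observation is that a deflection is a projection onto a box followed by a step in the recession cone of that box. This removes the case analysis and treats the two-stage and multi-stage rules at once. As a by-product, we show that for a convex first-stage feasible set, choosing the deflection directions to minimize the value of the approximation is a convex program, which answers a question that they left open.

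## 1 Introduction

Linear decision rules (LDRs), as used by Ben-Tal et al. [1], make multi-stage robust optimization tractable, but they can be infeasible for very simple constraints. Chen et al. [6] therefore proposed segregated rules (SLDRs) and, for two-stage problems, deflected rules (DLDRs). Goh and Sim [9] extended these to two-sided bounds, expectation constraints and arbitrary information sets, and called the result the bi-deflected rule (BDLDR). To price a deflection they bound the expectation of a positive part. Their bounds build on Scarf [14], Chen et al. [5] and Natarajan et al. [12], and are combined by the infimal convolution of Chen and Sim [4].

Later work has developed other piecewise-linear rules. Georghiou et al. [8] studied general liftings, and Thomä et al. [15] showed that these rules need not improve strictly on LDRs. Bertsimas et al. [2] applied LDRs to the auxiliary variables of a lifted ambiguity set. Guigues and Henrion [10] projected LDRs onto hard constraints. The only proof of the BDLDR guarantees known to us is that of [9].

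The main result of [9] is spread over its Propositions 3–8 and rests on its Theorem 4, the unified bound. (Our numbering follows the July 2009 manuscript.) It says that the deflected rule is feasible and non-anticipative, and that the optimal values satisfy
$$Z^*_{GEN}\le Z_{BDLDR}\le Z_{SLDR}\le Z_{LDR},$$
with $Z_{BDLDR}\le Z_{DLDR}\le Z_{SLDR}$ for two stages. As in [9], the recourse is fixed and the cost bound includes the support information, which may be trivial. We prove all of this, including the unified bound. Our contributions are as follows.

1. Feasibility follows from one vector identity, (C.1). It replaces a four-case lemma and two separate componentwise arguments [9, Appendices C.1 and C.4]. The SLDR, DLDR and BDLDR programs are members of one family, so a single monotonicity statement compares them.

2. The unified bound follows from elementary inequalities under one fixed distribution. The proof does not need the moment duality [11], the projection property [13], the covariance completion or the homogeneity lemma of [9, Appendix B].

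3. The same description of a deflection makes the optimization over its direction convex, even with expectation constraints. This answers the question in the remark after [9, Proposition 8].

Several ingredients are not ours. The scalar estimates and the subadditivity step in Appendix B come from [4, 7, 9]. The clipping formula is one case of [9, Lemma 6]. That a satisfied constraint has price zero is also observed in [9], and embedding an LDR by composition appears in [8, 9].

Section 2 sets up the model, and Sections 3 and 4 treat segregation and the bounds. Section 5 contains the main theorem, and Section 6 concludes. Appendices A–C are the complete proof. Appendix D proves two supplementary results on which that proof does not depend.

**Notations** A tilde marks a random variable, a prime a transpose, and $e^i$ a standard basis vector. We write $t^+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$. The coefficient vector of an affine function $w$ is $\nabla w$. We use $\inf\emptyset=+\infty$ and $0\cdot\infty=0$.

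## 2 The Optimization Model and its Uncertainties

### 2.1 The Recourse Problem

Stack the $K$ recourse blocks as $y=(y^1,\dots,y^K)\in\Re^m$, and split the cost vectors $d^l=(d^{l,1},\dots,d^{l,K})$ in the same way. Let $\mathcal B=\{y:\underline y\le y\le\overline y\}$ be a nonempty box whose bounds may be infinite. Let $I_k\subseteq[N]$, and let $T(z)$ and $v(z)$ be affine in $z\in\Re^N$. The problem is
$$
\begin{aligned}
Z^*_{GEN}=\inf_{x\in\mathcal X,\ y(\cdot)}\quad & c^{0\prime}x+\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(d^{0\prime}y(\tilde z)\big)\\
\text{s.t.}\quad & c^{l\prime}x+\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(d^{l\prime}y(\tilde z)\big)\le b_l\qquad \forall l\in[Q]\\
& T(\tilde z)x+Uy(\tilde z)=v(\tilde z),\qquad y(\tilde z)\in\mathcal B\\
& y^k(z)\text{ depends only on }(z_i)_{i\in I_k}\qquad\forall k\in[K].
\end{aligned}\tag{2.1}
$$
The rules are integrable, and the constraints on $y(\tilde z)$ hold almost surely, under every $\mathbb P\in\mathbb F$. The set $\mathcal X$ is arbitrary; in [9] it is the nonnegative orthant or the whole space.

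### 2.2 Distributional Information

The family $\mathbb F$ is nonempty, and under each of its members $\tilde z$ has a finite mean in a set $\hat{\mathcal W}$. A nonempty set $S\subseteq\{1,2,3\}$ records which of the following properties hold throughout $\mathbb F$.

1. **Support.** $\tilde z\in\mathcal W$ almost surely, where $\mathcal W=\Re^N$ is allowed.
2. **Covariance.** $\tilde z$ has covariance $\Sigma$.
3. **Directional deviations.** $\tilde z_\sigma=H_\sigma\tilde z$ has independent components, whose forward and backward deviations [5] are at most $\sigma_f$ and $\sigma_b$. By definition, this means that
$$\ln\mathrm E_{\mathbb P}\exp\big(\theta(\tilde z_{\sigma,j}-\mathrm E_{\mathbb P}\tilde z_{\sigma,j})\big)\le\tfrac12\big(\max\{\theta\sigma_{f,j},-\theta\sigma_{b,j}\}\big)^2\qquad\forall\theta\in\Re.\tag{2.2}$$

## 3 Segregated Approximations

For each $i\in[N]$, fix breakpoints $-\infty=\xi_{i,1}<\dots<\xi_{i,L+1}=+\infty$. For $j\in[L]$, let $M_{ij}(z)$ be the point of $[\xi_{i,j},\xi_{i,j+1}]$ nearest to $z_i$. Let $\mathcal H\subseteq\Re^{NL}$ be the product of these intervals. Define the affine map $G(\zeta)=F\zeta+g$ by
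$$G_i(\zeta)=\sum_{j=1}^L\zeta_{ij}-\sum_{j=2}^L\xi_{i,j},$$
and put
$$G_\sigma=H_\sigma G,\qquad \mathcal V=\mathcal H\cap G^{-1}(\mathcal W),\qquad\hat{\mathcal V}=\mathcal H\cap G^{-1}(\hat{\mathcal W}).$$

Among the laws of a vector $\tilde\zeta$ with mean in $\hat{\mathcal V}$, we distinguish three families:

- $\mathbb F_1$, for which $\tilde\zeta\in\mathcal V$ almost surely;
- $\mathbb F_2$, for which $F\tilde\zeta$ has covariance $\Sigma$;
- $\mathbb F_3$, for which $\tilde z_\sigma=G_\sigma(\tilde\zeta)$ has independent components satisfying (2.2).

**Proposition 1** *We have $G(M(z))=z$ for all $z$. Under every $\mathbb P\in\mathbb F$, the law of $M(\tilde z)$ belongs to $\bigcap_{s\in S}\mathbb F_s$.*

**Proof:** Given in Appendix A.

For an affine function $w$ on $\Re^{NL}$, write $\mu(w)=\sup_{\hat{\mathcal V}}w$. Call $(x,r)$ *admissible* if $x\in\mathcal X$, the map $r:\Re^{NL}\to\Re^m$ is affine, each block $r^k$ depends only on the $\zeta_{ij}$ with $i\in I_k$, and
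$$T(G(\zeta))x+Ur(\zeta)=v(G(\zeta))\qquad\forall\zeta\in\Re^{NL}.\tag{3.1}$$
The SLDR program is
$$Z_{SLDR}=\inf\big\{c^{0\prime}x+\mu(d^{0\prime}r):\ (x,r)\text{ admissible},\ \ r(\mathcal V)\subseteq\mathcal B,\ \ c^{l\prime}x+\mu(d^{l\prime}r)\le b_l\ \ \forall l\in[Q]\big\}.\tag{3.2}$$

Equating coefficients in (3.1) turns this into [9, (4.12)]. For $L=1$ the maps $M$ and $G$ are the identity, and (3.2) is the LDR program [9, (4.2)], with value $Z_{LDR}$. Finally, $Z^*_{SLDR}$ denotes the value of (2.1) over rules $r\circ M$ with $r$ affine.

## 4 Bounds on an Expected Positive Part

In this section $\mathcal V$, $\hat{\mathcal V}$, $F$ and the affine map $G_\sigma$ may be arbitrary. For affine $w$, define
$$
\begin{aligned}
\pi^1(w)&=\inf\{\mu(\varphi):\ \varphi\text{ affine},\ \varphi\ge w^+\text{ on }\mathcal V\},\\
\pi^2(w)&=\inf_{\omega:\,F'\omega=\nabla w}\ \sup_{\hat\zeta\in\hat{\mathcal V}}\ \tfrac12\Big(w(\hat\zeta)+\sqrt{w(\hat\zeta)^2+\omega'\Sigma\omega}\Big),\\
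\pi^3(w)&=\inf\{\psi(\alpha)+\mu(\beta\circ G_\sigma)+\psi(-\beta):\ \alpha,\beta\text{ affine},\ (\alpha+\beta)\circ G_\sigma=w\}.
\end{aligned}
$$
Here, with $u_j=\max\{(\nabla\alpha)_j\sigma_{f,j},-(\nabla\alpha)_j\sigma_{b,j}\}$,
$$\psi(\alpha)=\inf_{\lambda>0}\ \lambda\exp\Big(\frac{\mu(\alpha\circ G_\sigma)}{\lambda}+\frac{\|u\|_2^2}{2\lambda^2}-1\Big).$$

These are the bounds (5.1), (5.2) and (5.4) of [9]. To recover (5.1), minimize out the constant term of $\varphi$. To recover (5.4), let $\alpha$ and $\alpha+\beta$ have coefficients $(s^0,s)$ and $(x^0,x)$, and note that $G_\sigma(\hat{\mathcal V})=H_\sigma\hat{\mathcal W}$ in the setting of Section 3. The unified bound is
$$\pi(w)=\inf\Big\{\sum_{s\in S}\pi^s(w_s):\ w_s\text{ affine},\ \sum_{s\in S}w_s=w\Big\}.$$

**Theorem 1** *Suppose that $S\neq\emptyset$ and $\mathbb F_S=\bigcap_{s\in S}\mathbb F_s\ne\emptyset$. Then, for every affine $w$ and every $s\in S$,*
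$$0\le\sup_{\mathbb P\in\mathbb F_S}\mathrm E_{\mathbb P}\big(w(\tilde\zeta)^+\big)\le\pi(w)\le\pi^s(w).$$

**Proof:** Given in Appendix B.

**Remark:** This is [9, Theorem 4]. The case $S=\{s\}$ gives the upper bounds in [9, Theorems 1–3]. The first two of those theorems also assert tightness, which the main result does not use. We settle it for completeness, because one of the two assertions needs an extra hypothesis.

**Proposition 2** *(i) If $F$ has full row rank, $\Sigma$ is positive semidefinite and $\hat{\mathcal V}\neq\emptyset$, then $\sup_{\mathbb F_2}\mathrm E(w(\tilde\zeta)^+)=\pi^2(w)$.*

*(ii) If $\mathcal V$ and $\hat{\mathcal V}$ are convex and $\hat{\mathcal V}$ meets the interior of $\mathcal V$, then $\sup_{\mathbb F_1}\mathrm E(w(\tilde\zeta)^+)=\pi^1(w)$. Without the interior condition this can fail, even for a second-order cone $\mathcal V$ and a ray $\hat{\mathcal V}\subseteq\mathcal V$.*

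**Proof:** Given in Appendix D.1.

## 5 Deflection as Projection and Recession

### 5.1 The Deflection Map

Let $A$ index the finite bounds of $\mathcal B$. A bound $a$ acts on a coordinate $i=i(a)$ in a block $k(a)$. It has a violation $h_a$ and an inward normal $n^a$:
$$
h_a(y)=\underline y_i-y_i,\ \ n^a=e^i\quad\text{(lower bound)},\qquad\quad
h_a(y)=y_i-\overline y_i,\ \ n^a=-e^i\quad\text{(upper bound)}.
$$
The recession cone of the box is $\mathcal C=\{\gamma:n^{a\prime}\gamma\ge0\ \ \forall a\in A\}$, and $\mathcal B+\mathcal C\subseteq\mathcal B$. Put
$$
\mathcal C_a=\{\gamma\in\mathcal C:\ \gamma_{i(a)}=0,\ \ \gamma^k=0\text{ unless }I_{k(a)}\subseteq I_k\},\qquad
P_a=\{p\in n^a+\mathcal C_a:\ Up=0\}.
$$
Written out in coordinates, the $P_a$ are the polyhedra (6.25) and (6.26) of [9], padded with zero blocks.

Let $A^\circ=\{a:P_a\ne\emptyset\}$, and fix any directions $p^a\in P_a$ for $a\in A^\circ$. For $D\subseteq A^\circ$, define
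$$\Delta_D(y)=y+\sum_{a\in D}h_a(y)^+p^a.$$
The BDLDR of [9, (6.15) and (6.29)] is $\Delta_{A^\circ}\circ r$.

**Proposition 3** *Let $D\subseteq A^\circ$ and $y\in\Re^m$.*

1. *$U\Delta_D(y)=Uy$.*
2. *If $h_a(y)\le0$ for all $a\in A\setminus D$, then $\Delta_D(y)\in\mathcal B$. If $y\in\mathcal B$, then $\Delta_D(y)=y$.*
3. *Block $k$ of $\Delta_D(y)$ depends only on the blocks $y^j$ with $I_j\subseteq I_k$.*

**Proof:** Given in Appendix C.1.

**Remark:** This contains [9, Propositions 4, 6 and 7]. The equality of information sets in Proposition 6 there refers to the fact that a feasible SLDR is its own deflection, which is the last claim of part 2.

### 5.2 One Family of Programs

Let $\kappa_l(p)=\sum_k(d^{l,k\prime}p^k)^+$, so that $\kappa_l(p)\ge d^{l\prime}p$. For $D\subseteq A^\circ$, put
$$J_l^D(x,r)=c^{l\prime}x+\mu(d^{l\prime}r)+\sum_{a\in D}\kappa_l(p^a)\,\pi(h_a\circ r),\tag{5.1}$$
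and consider
$$
\begin{aligned}
Z(D)=\inf_{(x,r)\text{ admissible}}\quad&J_0^D(x,r)\\
\text{s.t.}\quad&J_l^D(x,r)\le b_l&&\forall l\in[Q]\\
&h_a\circ r\le0\ \text{ on }\mathcal V&&\forall a\in A\setminus D.
\end{aligned}\tag{5.2}
$$
Thus the bounds in $D$ are priced, and the others are enforced. Three choices of $D$ give the programs of [9].

- $Z(\emptyset)=Z_{SLDR}$.
- $Z(A^\circ)=Z_{BDLDR}$ is the value of [9, (6.30)], with $r$ non-anticipative as required in [9, (6.28)].
- In the two-stage model, $K=1$, $Q=0$ and each $p^a$ minimizes $d^{0\prime}p$ over $P_a$. Then $Z(A^\circ)$ is [9, (6.18)]. The DLDR sub-problems [9, (6.20) and (6.21)] differ only by imposing the sign conditions of $\mathcal C$ on $p_{i(a)}$ too. This makes them infeasible if coordinate $i(a)$ has two finite bounds, and changes nothing otherwise. Hence $Z_{DLDR}=Z(A_1)$, where $A_1$ consists of the $a\in A^\circ$ that are the only finite bound on their coordinate.

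### 5.3 Comparison of the Decision Rules

**Theorem 2 (Main theorem)** *In the model of Section 2, suppose that $1\in S$. For any directions $p^a\in P_a$ and any $D\subseteq D'\subseteq A^\circ$, the following hold.*

*(a) If $(x,r)$ is feasible in (5.2), then $(x,\Delta_D\circ r\circ M)$ is feasible in (2.1), with objective at most $J^D_0(x,r)$.*

*(b) $Z(D')\le Z(D)$.*

*(c) $Z(\emptyset)\le Z_{LDR}$.*

*Consequently,*
$$Z^*_{GEN}\le Z_{BDLDR}\le Z_{SLDR}\le Z_{LDR}\qquad\text{and}\qquad Z^*_{SLDR}\le Z_{SLDR}.$$
*In the two-stage model, $Z_{BDLDR}\le Z_{DLDR}\le Z_{SLDR}$.*

**Proof:** Given in Appendix C.2.

**Remark:** This contains [9, Propositions 3, 5 and 8]. The condition $1\in S$ is used in [9] as well, through the inequality $\pi\le\pi^1$. It can always be met by taking $\mathcal W=\Re^N$.

### 5.4 Choosing the Directions

When there are expectation constraints, [9] selects the $p^a$ heuristically and asks for the optimal choice. The obstacle is the product $\kappa_l(p^a)\pi(h_a\circ r)$. Since $\mathcal C_a$ is a cone, this product can be removed by homogenization, in the manner of Charnes and Cooper [3].

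Call $a\in A^\circ$ *free* if some $p\in P_a$ has $\kappa_l(p)=0$ for all $l=0,\dots,Q$. This is a linear feasibility test. Let $A^+$ contain the remaining members of $A^\circ$.

**Theorem 3** *Suppose that $1\in S$. In (5.2) with $D=A^\circ$, replace the sum in (5.1) by $\sum_{a\in A^+}\kappa_l(q^a)$, and add variables $(t_a,q^a)\in\Re\times\Re^m$ subject to*
$$\pi(h_a\circ r)\le t_a,\qquad Uq^a=0,\qquad q^a-t_an^a\in\mathcal C_a\qquad\forall a\in A^+.\tag{5.3}$$
*The value of the resulting program is the infimum of $Z_{BDLDR}$ over all choices of directions. The program is convex if $\mathcal X$ is convex.*

**Proof:** Given in Appendix D.2, which also recovers the directions.

## 6 Conclusions

The guarantees for the BDLDR come down to two facts. A deflection is a projection plus a recession direction, and pricing a constraint is a relaxation of enforcing it. The first fact also turns the choice of directions into a convex program. All comparisons here are weak inequalities, and we make no claim about the gap to $Z^*_{GEN}$.

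## Appendix A Proof of Proposition 1

If $z_i\in[\xi_{i,j},\xi_{i,j+1}]$, then
$$\big(M_{i1}(z),\dots,M_{iL}(z)\big)=(\xi_{i,2},\dots,\xi_{i,j},\ z_i,\ \xi_{i,j+1},\dots,\xi_{i,L}).$$
Summing gives $G(M(z))=z$.

The vector $\tilde\zeta=M(\tilde z)$ is integrable because $M$ is Lipschitz. It lies in the box $\mathcal H$, and hence so does its mean. Also $G(\mathrm E\tilde\zeta)=\mathrm E\tilde z\in\hat{\mathcal W}$, so $\mathrm E\tilde\zeta\in\hat{\mathcal V}$. Since $G(\tilde\zeta)=\tilde z$, property $s$ of Section 2.2 now gives membership in $\mathbb F_s$. ∎

## Appendix B Proof of Theorem 1

Fix $\mathbb P\in\mathbb F_S$, with mean $\hat\zeta$, and suppress the argument $\tilde\zeta$. Every affine $\varphi$ satisfies $\mathrm E\varphi=\varphi(\hat\zeta)\le\mu(\varphi)$. We first check that $\mathrm Ew^+\le\pi^s(w)$ for each $s\in S$.

*For $s=1$.* If $\varphi\ge w^+$ on $\mathcal V$, then $\mathrm Ew^+\le\mathrm E\varphi\le\mu(\varphi)$.

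*For $s=2$.* If $F'\omega=\nabla w$, then $w$ has variance $\omega'\Sigma\omega$. By the Cauchy–Schwarz inequality,
$$2\,\mathrm Ew^+=\mathrm Ew+\mathrm E|w|\le w(\hat\zeta)+\sqrt{w(\hat\zeta)^2+\omega'\Sigma\omega}.$$

*For $s=3$.* We have $t^+\le\lambda e^{t/\lambda-1}$ for all $t$ and all $\lambda>0$. Take $t=\alpha(\tilde z_\sigma)$, factor the expectation by independence, and apply (2.2) with $\theta=(\nabla\alpha)_j/\lambda$. This gives $\mathrm E\big(\alpha(\tilde z_\sigma)^+\big)\le\psi(\alpha)$, and likewise for $-\beta$. Now take expectations in
$$(\alpha+\beta)^+\le\alpha^++\beta+(-\beta)^+.$$

For any decomposition $w=\sum_{s\in S}w_s$, it follows that
$$\mathrm Ew^+\le\sum_{s\in S}\mathrm Ew_s^+\le\sum_{s\in S}\pi^s(w_s).$$
Hence $\mathrm Ew^+\le\pi(w)$.

Finally, each of the three bounds is at most $0$ at the zero function: take $\varphi=0$, or $\omega=0$, or $\alpha=\beta=0$ with $\lambda\downarrow0$. Choosing $w_s=w$ and all other summands zero gives $\pi(w)\le\pi^s(w)$. ∎

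## Appendix C Proofs for the Deflected Rule

### C.1 Proof of Proposition 3

Part 1 holds because $Up^a=0$. Part 3 holds because $h_a(y)$ depends only on block $k(a)$, while block $k$ of $p^a$ vanishes unless $I_{k(a)}\subseteq I_k$.

For part 2, we have $h_a(y)^+=0$ for $a\notin D$, and so
$$
\Delta_D(y)=\underbrace{y+\sum_{a\in A}h_a(y)^+n^a}_{\in\ \mathcal B}\ +\ \underbrace{\sum_{a\in D}h_a(y)^+(p^a-n^a)}_{\in\ \mathcal C}.\tag{C.1}
$$
The first term is the projection of $y$ onto $\mathcal B$, since its coordinates are $y_i+(\underline y_i-y_i)^+-(y_i-\overline y_i)^+$. The second is a nonnegative combination of vectors in the convex cone $\mathcal C$. Thus $\Delta_D(y)\in\mathcal B+\mathcal C\subseteq\mathcal B$. If $y\in\mathcal B$, every $h_a(y)^+$ is zero. ∎

### C.2 Proof of Theorem 2

(a) Let $y=\Delta_D\circ r\circ M$, which is Lipschitz and hence integrable. Fix $\mathbb P\in\mathbb F$ and put $\tilde\zeta=M(\tilde z)$. By Proposition 1, $G(\tilde\zeta)=\tilde z$, and $\tilde\zeta\in\mathcal V$ almost surely. Since $M_{ij}$ depends only on $z_i$, the three parts of Proposition 3 give the equality constraint, the box constraint and non-anticipativity, respectively. By Proposition 1 and Theorem 1, for $l=0,\dots,Q$,
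$$
c^{l\prime}x+\mathrm E\big(d^{l\prime}y(\tilde z)\big)
=c^{l\prime}x+d^{l\prime}r(\mathrm E\tilde\zeta)+\sum_{a\in D}(d^{l\prime}p^a)\,\mathrm E\big(h_a(r(\tilde\zeta))^+\big)\le J_l^D(x,r).
$$

(b) Let $(x,r)$ be feasible for $D$, and let $a\in D'\setminus D$. Then $h_a\circ r\le0$ on $\mathcal V$, so $\varphi=0$ is allowed in the definition of $\pi^1(h_a\circ r)$. Theorem 1 gives $\pi(h_a\circ r)=0$. Hence $J_l^{D'}(x,r)=J_l^D(x,r)$ for all $l$, and $(x,r)$ is feasible for $D'$.

(c) Let $(x,y)$ be feasible in the LDR program, and put $r=y\circ G$. The pair $(x,r)$ is admissible, because $G$ is affine and $G_i$ involves only $\zeta_{i1},\dots,\zeta_{iL}$. Since $G(\mathcal V)\subseteq\mathcal W$ and $G(\hat{\mathcal V})\subseteq\hat{\mathcal W}$, it is feasible in (3.2) with no larger objective.

The stated chains follow from $\emptyset\subseteq A_1\subseteq A^\circ$. Part (a) with $D=\emptyset$ gives $Z^*_{SLDR}\le Z_{SLDR}$. ∎

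## Appendix D Proofs of the Supplementary Results

### D.1 Proof of Proposition 2

By Theorem 1, only the lower bounds on the suprema need proof.

(i) We embed Scarf's two-point law [14] in a random vector, as in [13, 16]. Fix $\hat\zeta\in\hat{\mathcal V}$, and let $\bar w=w(\hat\zeta)$ and $R=F'(FF')^{-1}\Sigma^{1/2}$. If $\tilde\eta$ has mean zero and identity covariance, the law of $\tilde\zeta=\hat\zeta+R\tilde\eta$ is in $\mathbb F_2$.

Suppose that $\nabla w=F'\omega$, and put $\delta^2=\omega'\Sigma\omega=\|R'\nabla w\|_2^2$. After multiplying $R$ on the right by an orthogonal matrix, we may assume that $w(\tilde\zeta)=\bar w+\delta\tilde\eta_1$. Choose $\tilde\eta$ with independent components such that $w(\tilde\zeta)$ takes only the values $\pm\sqrt{\bar w^2+\delta^2}$. This is possible because the law on these points with mean $\bar w$ has variance $\delta^2$. The Cauchy–Schwarz step of Appendix B is then an equality, and it remains to take the supremum over $\hat\zeta$.

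If no such $\omega$ exists, there is a $\gamma\in\ker F$ with $\nabla w'\gamma=1$. Adding $\pm t\gamma$ to $\tilde\zeta$, with an independent fair sign, preserves membership in $\mathbb F_2$. It gives $\mathrm Ew^+\ge(\bar w+t)/2$, which is unbounded in $t$.

(ii) Let $\rho$ be the supremum, which we may assume finite. The convex sets
$$\operatorname{conv}\{(\zeta,t):\zeta\in\mathcal V,\ t\le w(\zeta)^+\}\qquad\text{and}\qquad\hat{\mathcal V}\times(\rho,\infty)$$
are disjoint, since a common point would give a finitely supported law in $\mathbb F_1$ with $\mathrm Ew^+>\rho$. Separating them yields $(\nu,\tau)\ne0$ with $\tau\ge0$ and
$$\tau w(\zeta)^+-\nu'\zeta\le\tau\rho-\nu'\hat\zeta\qquad\forall\zeta\in\mathcal V,\ \hat\zeta\in\hat{\mathcal V}.$$
If $\tau=0$, taking $\hat\zeta$ interior to $\mathcal V$ forces $\nu=0$, a contradiction. So we may take $\tau=1$. The affine function $\varphi(\zeta)=\nu'\zeta+\sup_{\chi\in\mathcal V}\big(w(\chi)^+-\nu'\chi\big)$ then dominates $w^+$ on $\mathcal V$ and has $\mu(\varphi)\le\rho$.

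For the counterexample, take
$$\mathcal V=\{\zeta\in\Re^3:\zeta_1^2\le\zeta_2\zeta_3,\ \zeta_2,\zeta_3\ge0\},\qquad\hat{\mathcal V}=\{(0,0,t):t\ge0\},\qquad w=\zeta_1.$$
Every law in $\mathbb F_1$ has $\tilde\zeta_2=0$ and hence $\tilde\zeta_1=0$ almost surely, so $\rho=0$. Suppose that an affine $\varphi\ge w^+$ on $\mathcal V$ had $\mu(\varphi)<\infty$. Then $(\nabla\varphi)_3\le0$, so $\varphi(t,1,t^2)+\varphi(-t,1,t^2)$ is bounded above in $t$. But this sum is at least $t$. Hence $\pi^1(w)=+\infty$. ∎

### D.2 Proof of Theorem 3

Write $\pi_a=\pi(h_a\circ r)\ge0$. Take any directions and any $(x,r)$ that is feasible for $Z_{BDLDR}$ with finite objective. For $a\in A^+$ some $\kappa_l(p^a)$ is positive, so $\pi_a<\infty$. Then $t_a=\pi_a$ and $q^a=t_ap^a$ satisfy (5.3), and $\kappa_l(q^a)=\kappa_l(p^a)\pi_a$. The terms dropped for free bounds are nonnegative. The new program therefore has a feasible solution with no larger objective.

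Conversely, take a feasible solution of the new program, and choose directions as follows.

- If $a$ is free, choose $p^a\in P_a$ with all $\kappa_l(p^a)=0$.
- If $a\in A^+$ and $t_a>0$, put $p^a=q^a/t_a\in P_a$. Then $\kappa_l(p^a)\pi_a\le\kappa_l(q^a)$.
- If $a\in A^+$ and $t_a=0$, then $\pi_a=0$, and any $p^a\in P_a$ will do.

With these directions, $(x,r)$ is feasible for $Z_{BDLDR}$ with no larger objective. The two values therefore agree.

For convexity, note that $\mu$ and $\kappa_l$ are convex and that $\mathcal C_a$ is polyhedral. Each of $\psi$, $\pi^s$ and $\pi$ is a partial minimum of a jointly convex function, and so is convex. For $\psi$, that function is the perspective of the convex function $\alpha\mapsto\exp\big(\mu(\alpha\circ G_\sigma)+\tfrac12\|u\|_2^2-1\big)$. Apart from $x\in\mathcal X$, all other constraints are linear in the decision variables. ∎
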